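# Graded AdaBatch: Optimal Per-Feature Rates for Sparse Mini-Batch Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mini-batch *stochastic gradient* (SG) methods for smooth, strongly convex problems with sparse features. The guarantee of Défossez and Bach for AdaBatch, like those of later accelerated methods, contracts the whole initial error at a rate set by the rarest feature. Under their assumptions, we give a variant that forgets each coordinate at a rate set by its own frequency and has an optimal variance term. For prescribed per-coordinate weights on the initial error, we show that its number of iterations is optimal, up to a universal constant, among all randomized one-pass first-order methods in high dimension. It follows that, if $s$ is the length of the run on the time scale of a feature, a decay $e^{-\omega(s)}$ is achievable for all features at once if and only if $\int_1^\infty \omega(s)s^{-2}ds<\infty$. A second variant reaches any polynomial decay without knowing the frequencies.

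## 1 Introduction

We consider learning from a stream of samples, each involving a small part of a very large set of features. In text or click data, some features occur in almost every sample, while many occur only a handful of times.

Défossez and Bach [1] introduced AdaBatch for such data. It averages each coordinate of the gradient over those samples of the mini-batch in which the coordinate is active. Their main theorem gives a bias term that decreases geometrically, at a rate governed by the smallest feature frequency $p_{\min}$. If one feature is expected to appear only once in the run, this bound gives almost no contraction, even for the most frequent features. Acceleration [2, 3] improves the dependence on the condition number but keeps the factor $p_{\min}$.

One would like each feature to be learned at its own speed. The difficulty is that coordinates interact. An early error on a frequent feature is passed on to rare features, where it stays for a long time.

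Our contributions are as follows:

- We introduce in Section 2 Graded AdaBatch, an accelerated method whose metric changes over time so that rare features start to move after frequent ones. We also show that constant step size AdaBatch does suffer from the rate $p_{\min}$.
- We give in Section 3 a dimension-free bound with a separate bias and variance term for each coordinate. Up to constants, it implies the bound of [1] and the accelerated bound obtained from [2], and it can be almost exponentially smaller.
- We show in Section 4 that the number of iterations and the variance term are optimal up to universal constants, for all frequencies and batch sizes. This gives an exact criterion for the achievable per-feature rates.
- We treat unknown frequencies in Section 5, with the same variance term and a polynomial decay of any chosen order.

**Notations.** We write $w^{(k)}$ for a coordinate of $w\in\mathbb R^d$, $\|w\|$ for the Euclidean norm and $\|w\|_H^2=w^\top Hw$. A run has $n$ iterations with batches of size $B$, hence $N=nB$ samples. The letters $c,C$ denote positive universal constants, and $c_r,C_r$ depend only on $r$.

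### 1.1 Problem setup

Let $f$ be a random convex $C^2$ function on $\mathbb R^d$. We minimize $F=\mathbb E f$, and assume that derivatives commute with the expectation. The support $\mathcal S(f)$ is the set of coordinates on which $f$ depends. Set
$$p_k=\mathbb P\{k\in\mathcal S(f)\}>0,\qquad P=\mathrm{Diag}(p),\qquad q_k=1-(1-p_k)^B.$$
For a starting point $w_0$ and a minimizer $w_*$, put
$$\Delta(w)=F(w)-F(w_*),\qquad \eta_k=w_0^{(k)}-w_*^{(k)},\qquad \sigma_k^2=\mathbb E\big[(f'(w_*)^{(k)})^2\big]<\infty .$$
We use the assumption of [1], without requiring $\mathcal D$ to be bounded.

**Assumption 1.** There are a closed convex set $\mathcal D$ containing $w_0,w_*$ and constants $\mu,L,R>0$ such that $F'(w_*)=0$ and, on $\mathcal D$,
$$\mu P\preceq F''\preceq LP,\qquad f''\preceq R^2\,\mathrm{Id}\quad\text{almost surely}.$$

Since $f''$ vanishes outside $\mathcal S(f)$, we have $F''\preceq R^2P$. Hence $\mu\le R^2$, and one may always take $L\le R^2$.

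Given independent copies $f_1,\dots,f_B$, let $M_k$ be the number of them whose support contains $k$. The AdaBatch gradient at $y$ and its rescaled version are
$$g^{(k)}=\frac{\sum_b f_b'(y)^{(k)}}{\max(M_k,1)},\qquad \hat g^{(k)}=\frac{p_k}{q_k}\,g^{(k)}.\tag{1.1}$$
Theorem 2 of [1] concerns projected steps along $g$ with a constant step size $\gamma\le 1/(L+2R^2)$. It states that a weighted average $\bar w_n$ of the iterates satisfies
$$\mathbb E\Delta(\bar w_n)\le \gamma^{-1}(1-\gamma\mu q_{\min}/2)^n\sum_k\eta_k^2+2\gamma\sum_k\sigma_k^2 .\tag{1.2}$$

### 1.2 Related work

**Accelerated mini-batch methods.** Woodworth and Srebro [3] obtained accelerated rates with noise measured at the optimum. Ilandarideva, Juditsky, Lan and Li [2] separated the smoothness of $F$ from the growth of the noise. For $\mathcal D=\mathbb R^d$, their restarted method, applied in the variable $P^{1/2}w$, has complexities corresponding to the second row of Table 1. This is the best earlier guarantee that we know for this setting. Our iteration has the form of the method of Ghadimi and Lan [4], with a metric that grows as in Nesterov's estimate sequences [5].

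**Frequency-dependent step sizes.** Duchi, Jordan and McMahan [6] found minimax rates for sparse Lipschitz losses, which are of order $N^{-1/2}$. Li et al. [7] proved per-token bounds on gradient norms for non-convex embedding problems. Neither work gives a geometric decay of the bias.

**One-hot features.** For least squares with one active feature per sample, the coordinates decouple and each decays exponentially at its own rate; see Colomban, Bach and Schaipp [8]. We show how much of this behavior survives when coordinates interact.

**Coarse-to-fine methods.** Introducing variables progressively is the principle of cascadic multigrid [9] and of sieve SGD [10]. Our metric does this in a soft way.

**Lower bounds.** We use Nesterov's chain [5], the random directions and flat regions of Woodworth and Srebro [11], and the probabilistic chains of Arjevani et al. [12]. Our addition is a convex chain, noiseless at the optimum, whose links are revealed with different probabilities.

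## 2 Graded AdaBatch

The factor $q_{\min}$ in (1.2) reflects the behavior of the algorithm. Proposition 1 in Section B gives a least-squares problem with one feature of frequency $1$ and $m$ features of frequency $1/m$. All the initial error is on the frequent feature. Yet AdaBatch has error at least $e^{-2N/m}/(8n^2m)$ for every step size, because its first update displaces a rare coordinate. We will therefore hold rare coordinates back at the start.

**Weights and their cost.** We choose weights $\lambda_k>0$ and aim for a bias of $\frac12\sum_k\lambda_k\eta_k^2$. For $0\le u\le1$ let $h_k(u)=\lambda_k+\mu p_ku$, and define
$$\tau(u)=\max_k\sqrt{\frac{Lp_k}{u\,h_k(u)}}+\max_k\frac{R^2}{B\,h_k(u)},\qquad \mathcal T(\lambda)=\int_0^1\tau(u)\,du .$$
With $\nu=\min_k\lambda_k/p_k$, we have $\mathcal T=\mathcal T_1+\mathcal T_2$, where
$$\mathcal T_1=\int_0^1\!\sqrt{\frac{L}{u(\nu+\mu u)}}\,du=2\sqrt{\frac L\mu}\,\operatorname{arsinh}\sqrt{\frac\mu\nu},\qquad \mathcal T_2=\frac{R^2}B\int_0^1\frac{du}{\min_kh_k(u)} .\tag{2.1}$$

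**The recursion.** Define $0=A_0<A_1<\dots<A_n=1$ by
$$\frac1{\mathcal T(\lambda)}\int_0^{A_t}\tau(u)\,du+\sqrt{A_t}=\frac{2t}n .\tag{2.2}$$
Put $a_t=A_t-A_{t-1}$, $\theta_t=2a_t/(A_t+a_t)$ and $H_t=\mathrm{Diag}(h_k(A_t))$. Starting from $x_0=z_0=w_0$, iterate
$$\begin{aligned}
y_t&=(1-\theta_t)x_{t-1}+\theta_tz_{t-1},\\
z_t&=\arg\min_{z\in\mathcal D}\Big\{2a_t\,\hat g_t^\top z+\tfrac12\|z-z_{t-1}\|^2_{H_{t-1}}+\tfrac{\mu a_t}2\|z-y_t\|_P^2\Big\},\\
x_t&=(1-\theta_t)x_{t-1}+\theta_tz_t,
\end{aligned}\tag{2.3}$$
where $\hat g_t$ is computed by (1.1) at $y_t$ from a fresh batch. All iterates stay in $\mathcal D$.

The step size of coordinate $k$ is $2a_t/(\lambda_k+\mu p_kA_t)$. It is damped by $\lambda_k$ until $A_t$ reaches $\lambda_k/(\mu p_k)$, and is then roughly proportional to $1/p_k$. Features therefore enter in increasing order of $\lambda_k/p_k$.

## 3 Convergence results

Formal statements and proofs are in the supplementary material. Our main upper bound, Theorem 1, is that under Assumption 1 and for any positive weights,
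$$n\ge66\,\mathcal T(\lambda)\quad\Longrightarrow\quad \mathbb E\Delta(x_n)\le\sum_k\Big[\frac{\lambda_k\eta_k^2}2+\frac{132\,\sigma_k^2}{N(\lambda_k+\mu p_k)}\Big].\tag{3.1}$$

**Per-feature rates.** Measure the length of the run on the time scale of feature $k$:
$$s_k=\frac{n}{\sqrt{L/\mu}+R^2/(\mu Bp_k)} .$$
Let $\omega\ge0$ be nondecreasing on $(0,\infty)$, with $\int_0^\infty\omega(s)s^{-2}ds\le1/400$. For $n\ge400\sqrt{L/\mu}$, Corollary 1 gives weights, independent of $\eta$ and $\sigma$, for which
$$\mathbb E\Delta(x_n)\le\sum_k\Big[200\,\mu p_k\eta_k^2\,\frac{e^{-\omega(s_k)}}{s_k}+\frac{133\,\sigma_k^2}{R^2+\mu p_kN}\Big].\tag{3.2}$$
One admissible choice, with $\underline s=\max(1,s_{\min})$, is
$$\omega(s)=\frac{s\,\mathbf 1\{s\ge\underline s\}}{200\,(2+\log(s/\underline s))^2}.\tag{3.3}$$

| Method | Bias | Variance |
|---|---|---|
| AdaBatch [1] | $\gamma^{-1}e^{-n\gamma\mu q_{\min}/2}\sum_k\eta_k^2$ | $\gamma\sum_k\sigma_k^2$ |
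| Reconditioned method of [2] | $e^{-cs_{\min}}\Delta(w_0)$ | $\sum_k\sigma_k^2/(\mu p_kN)$ |
| Graded AdaBatch | $\sum_k\mu p_k\eta_k^2\,e^{-\omega(s_k)}/s_k$ | $\sum_k\sigma_k^2/(R^2+\mu p_kN)$ |

*Table 1: Error after $n$ iterations, up to universal factors.*

**Comparison with earlier bounds.** The first two rows contract substantially only when $s_{\min}\ge1$. In that case (3.3) gives $\omega(s_k)\ge s_{\min}/800$ for all $k$. Since $\sum_k\mu p_k\eta_k^2\le2\Delta(w_0)$, the third row then implies the second.

For every step size allowed in (1.2), the inequality $q_k\le\min(1,Bp_k)$ gives $s_k\ge n\gamma\mu q_k$, and hence $\mu p_k/s_k\le1/(n\gamma)$. If $n\gamma\mu q_{\min}\ge1$, we also have $1/(\mu p_kN)\le\gamma p_{\min}/p_k$. So we recover (1.2) up to universal constants, including one in the exponent, and the variance of coordinate $k$ gains a factor $p_{\min}/p_k$.

**Size of the gain.** On the example of Section 2, (3.2) is at most $C\exp(-cn/\log^2n)$ for every $m$. For $B=1$ and $m=n$, the error of AdaBatch is at least $cn^{-3}$, and the second row of Table 1 is of constant order.

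As a second example, fix $\mu,L,R$ and $B=1$, and let $p_k=k^{-\alpha}$ and $\eta_k^2=k^{-\beta}$ with $\alpha,\beta>1$. The first two bias terms stop decaying as $d\to\infty$. Ours is $O(N^{-1-(\beta-1)/\alpha})$ uniformly in $d$, as one sees by splitting the sum at $k=N^{1/\alpha}$. This is the exponent found in [8] for decoupled coordinates.

## 4 Lower bounds

A *one-pass method* chooses $B$ points at each iteration, using past answers and private randomness. At each point it receives the value, gradient and support of a fresh copy of $f$. After $n$ iterations it returns any point $\hat w$. It may know $p,\lambda,\mu,L,R$, and we impose no span or boundedness condition. We call a problem *noiseless* if all $\sigma_k$ vanish.

Assume $4\mu\le L\le R^2$ and $\lambda_k\le Lp_k/256$. Some restriction on $\lambda$ is necessary, since returning $w_0$ already achieves $\lambda=Lp$. Theorem 2 shows that, when each pair $(p_k,\lambda_k)$ is shared by enough coordinates, every one-pass method needs
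$$n\ge c\,\mathcal T(\lambda)$$
to guarantee the bias in (3.1), even on noiseless problems. It also shows that, with this bias, the variance in (3.1) can be improved by at most a constant factor.

**Achievable rates.** Corollary 2 states that a bias of the form (3.2), with some finite constant in place of $200$, can be guaranteed for all frequencies if and only if
$$\int_1^\infty\frac{\omega(s)}{s^2}\,ds<\infty .\tag{4.1}$$
Thus a growth of $s/\log^{1+\varepsilon}s$ is possible for $\omega$, while $cs/\log s$ and $cs$ are not. In the hard instance, the features must be learned one after the other, so the times spent at the different frequencies add up. The same integral appears in Ingham's theorem on Fourier transforms [13], which we do not use.

## 5 Unknown frequencies

AdaBatch does not need $p$, whereas (2.3) does. We can replace the frequencies by counts, using follow-the-regularized-leader with centered and proximal terms [14].

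Fix an integer $r\ge1$ and let $a_t=t^r$. Let $g_t$ be the AdaBatch gradient at $y_t$, and let $J_{t,k}=1$ if feature $k$ occurs in batch $t$, and $0$ otherwise. Define
$$S_{t,k}=\frac\mu2\sum_{i<t}a_iJ_{i,k},\qquad \lambda_{t,k}=\max_{1\le i\le t}\big(2R^2a_i-S_{i,k}\big),$$
$$Q_{t,k}(x)=\lambda_{t,k}(x-w_0^{(k)})^2+\sum_{i<t}a_i\Big[2g_i^{(k)}(x-y_i^{(k)})+\frac\mu2J_{i,k}(x-y_i^{(k)})^2\Big].$$
The point $y_t$ minimizes $Q_t(w)=\sum_k(p_k/q_k)Q_{t,k}(w^{(k)})$ over $\mathcal D$. When $\mathcal D$ is a box or $\mathbb R^d$, this problem separates and $p$ is never used. For other sets, $p$ enters only through the norm of the projection, as it does in [1].

Let $\bar y_n=\sum_{t\le n}a_ty_t/\sum_{t\le n}a_t$ and $\tilde s_k=n\mu q_k/R^2$. Theorem 3 gives, for all $n\ge1$,
$$\mathbb E\Delta(\bar y_n)\le C_r\sum_k\Big[\frac{\mu p_k\eta_k^2}{\tilde s_k(1+\tilde s_k)^r}+\frac{\sigma_k^2}{R^2+\mu p_kN}\Big].\tag{5.1}$$

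## 6 Conclusion

We have replaced the rarest-feature rate of AdaBatch by per-feature rates, and shown that $\mathcal T(\lambda)$ is their iteration cost up to a universal constant. Our results count gradient evaluations and iterations. Both methods need $\mu$, and a direct implementation updates all $d$ coordinates at each iteration. The lower bound on iterations does not cover methods that revisit samples. We leave open whether all rates satisfying (4.1) can be reached without knowing $p$.

# Supplementary material

Section A bounds the moments of the AdaBatch update. Section B proves the results of Sections 2 and 3, Section C the lower bounds, and Section D the bound (5.1).

## A Moments of the AdaBatch update

For $y\in\mathcal D$, put $G(y)=F'(y)^\top(y-w_*)$ and $\delta_k^2=\mathbb E[(f'(y)^{(k)}-f'(w_*)^{(k)})^2]$. The following facts are standard.

**Lemma 1.** *Under Assumption 1,*
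$$G(y)\ge\Delta(y)+\tfrac\mu2\|y-w_*\|_P^2,\qquad \|F'(y)\|^2_{P^{-1}}\le LG(y),\qquad \sum_k\delta_k^2\le R^2G(y).$$

*Proof.* The first inequality is strong convexity. Next, $F'(y)=\bar H(y-w_*)$, where $\bar H$ is the average of $F''$ on the segment $[w_*,y]$. From $0\preceq\bar H\preceq LP$ we get $\bar HP^{-1}\bar H\preceq L\bar H$, which gives the second. The same argument gives
$$\|f'(y)-f'(w_*)\|^2\le R^2(f'(y)-f'(w_*))^\top(y-w_*),$$
and taking expectations gives the third. ∎

The next lemma uses the conditioning argument of [1, Lemma 1].

**Lemma 2.** *Let $b_k=\mathbb E[1/M_k\mid M_k>0]$. Then $b_k\le\min(1,2q_k/(Bp_k))$, $\mathbb E\hat g=F'(y)$, and*
$$\mathrm{Var}(\hat g^{(k)})\le\frac4B(\delta_k^2+\sigma_k^2),\qquad \frac{p_k}{q_k}\mathbb E[(g^{(k)})^2]\le2\delta_k^2+2b_k\sigma_k^2 .$$

*Proof.* We drop the index $k$. Clearly $b\le1$. Since $1/M\le2/(M+1)$ for $M\ge1$, and $1/(M+1)$ is largest at $M=0$,
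$$b\le2\,\mathbb E\frac1{M+1}=\frac2{B+1}\sum_{i=0}^B(1-p)^i\le\frac2B\sum_{i=0}^{B-1}(1-p)^i=\frac{2q}{Bp}.$$
Also $q\ge\mathbb P\{M=1\}\ge Bp(1-q)$.

Let $m$ and $v$ be the mean and variance of $f'(y)^{(k)}$ given $k\in\mathcal S(f)$. Then $pm=F'(y)^{(k)}$ and $p(m^2+v)\le2\delta^2+2\sigma^2$. Since $F'(w_*)=0$, Cauchy–Schwarz gives $pm^2\le\delta^2$.

Given $M\ge1$, the variable $g$ is an average of $M$ independent variables of mean $m$ and variance $v$. Hence $\mathbb Eg=qm$ and $\mathbb Eg^2=q(m^2+bv)$. So $\hat g$ is unbiased, and
$$\mathrm{Var}(\hat g)=\frac{p^2}q\big((1-q)m^2+bv\big)\le\frac2B\,p(m^2+v),$$
$$\frac pq\,\mathbb Eg^2=(1-b)pm^2+bp(m^2+v)\le(1+b)\delta^2+2b\sigma^2 .\qquad∎$$

## B Proof of convergence of Graded AdaBatch

### B.1 Arbitrary weights

**Theorem 1.** *Under Assumption 1, for all positive weights $\lambda$, all $B\ge1$ and all $n\ge66\,\mathcal T(\lambda)$, the recursion (2.3) satisfies the bound (3.1).*

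*Proof.* **The schedule.** Since $\tau$ is decreasing, (2.2) gives $a_t\tau(A_t)\le2\mathcal T/n\le1/33$. With $h=h_k(A_t)$, this implies
$$a_tR^2\le Bh/33,\qquad Lp_ka_t^2\le A_th/33^2 .$$
As $\mu\le L$ and $\mu p_kA_t\le h$, the second inequality gives $\mu p_ka_t\le h/33$. Therefore
$$h_k(A_{t-1})\ge\tfrac{32}{33}h_k(A_t),\qquad 32a_tR^2\le Bh_k(A_{t-1}),\qquad 12Lp_ka_t^2\le A_th_k(A_{t-1}).\tag{B.1}$$

**One iteration.** Write $a,\theta,y$ for $a_t,\theta_t,y_t$, and set
$$G=G(y),\qquad e=z_t-z_{t-1},\qquad \xi=\hat g_t-F'(y),\qquad S=A_t+a=A_{t-1}+2a .$$
We have $x_t-y=\theta e$ and $Sx_t=A_{t-1}x_{t-1}+2az_t$. Smoothness between $y$ and $x_t$, followed by convexity between $y$ and $x_{t-1}$, gives
$$S\Delta(x_t)\le A_{t-1}\Delta(x_{t-1})+2a\big[F'(y)^\top(z_t-w_*)-G+\Delta(y)\big]+\tfrac12SL\theta^2\|e\|_P^2 .$$
The objective defining $z_t$ has Hessian $H_t$. Comparing its values at $z_t$ and $w_*$ gives
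$$2a\,\hat g_t^\top(z_t-w_*)\le\tfrac12\|z_{t-1}-w_*\|^2_{H_{t-1}}-\tfrac12\|z_t-w_*\|^2_{H_t}-\tfrac12\|e\|^2_{H_{t-1}}+\tfrac{\mu a}2\|y-w_*\|_P^2 .$$
By Lemma 1 the last term is at most $a(G-\Delta(y))$. Thus $\Phi_t=A_t\Delta(x_t)+\frac12\|z_t-w_*\|^2_{H_t}$ satisfies
$$\Phi_t-\Phi_{t-1}\le-a\big[G+\Delta(x_t)-\Delta(y)\big]+\tfrac12SL\theta^2\|e\|_P^2-\tfrac12\|e\|^2_{H_{t-1}}-2a\,\xi^\top(z_t-w_*).$$
Convexity and Lemma 1 give
$$\Delta(x_t)-\Delta(y)\ge\theta F'(y)^\top e\ge-\theta\sqrt{LG}\,\|e\|_P\ge-\tfrac12G-\tfrac12L\theta^2\|e\|_P^2 .$$
Since $S\ge\max(2a,A_t)$, we have $\frac12(S+a)\theta^2\le3a^2/A_t$. By (B.1), the two terms in $\|e\|_P^2$ then total at most $\frac14\|e\|^2_{H_{t-1}}$. Using $-2a\xi^\top e-\frac14\|e\|_{H_{t-1}}^2\le4a^2\|\xi\|^2_{H_{t-1}^{-1}}$, we obtain
$$\Phi_t-\Phi_{t-1}\le-\tfrac a2G+4a^2\|\xi\|^2_{H_{t-1}^{-1}}-2a\,\xi^\top(z_{t-1}-w_*).$$
Condition on the first $t-1$ batches. The last term has mean zero. By Lemmas 1 and 2 and (B.1), the middle term has mean at most
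$$\frac{16a^2}B\sum_k\frac{\delta_k^2+\sigma_k^2}{h_k(A_{t-1})}\le\frac a2G+\frac{16a^2}B\sum_k\frac{\sigma_k^2}{h_k(A_{t-1})}.$$
So the terms in $G$ cancel.

**Summation.** We have $h_k(A_{t-1})\ge\frac{32}{33}h_k(A_t)\ge\frac{32}{33}A_th_k(1)$. Since $A_n=1$,
$$\mathbb E\Delta(x_n)\le\mathbb E\Phi_n\le\frac12\sum_k\lambda_k\eta_k^2+\frac{33}{2B}\sum_k\frac{\sigma_k^2}{h_k(1)}\sum_t\frac{a_t^2}{A_t}.$$
The increments $\sqrt{A_t}-\sqrt{A_{t-1}}$ sum to $1$, and each is at most $2/n$ by (2.2). Hence
$$\sum_t\frac{a_t^2}{A_t}\le4\sum_t\big(\sqrt{A_t}-\sqrt{A_{t-1}}\big)^2\le\frac8n,$$
which gives (3.1). ∎

The ordinary mini-batch mean is also unbiased and satisfies the variance bound of Lemma 2. It can therefore replace $\hat g_t$ in Theorem 1.

### B.2 Per-feature rates

**Lemma 3.** *Let $\alpha_k,\beta_k,Y>0$, and let $\beta(y)=\min\{\beta_k:\alpha_k\le y\}$, with $\min\emptyset=\infty$. Then*
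$$\int_0^1\frac{du}{\min_k\max(\alpha_k,\beta_ku)}\le\frac1Y+\int_0^Y\frac{dy}{y\,\beta(y)} .$$

*Proof.* Write $1/h=\int_h^\infty y^{-2}dy$ for the denominator $h$, and exchange the integrals. The set of $u\in[0,1]$ where $h\le y$ has measure $\min(1,y/\beta(y))$. ∎

**Corollary 1.** *Let $\epsilon=1/400$, and let $\omega\ge0$ be nondecreasing with $\int_0^\infty\omega(s)s^{-2}ds\le\epsilon$. Under Assumption 1, if $n\ge400\sqrt{L/\mu}$, the weights $\lambda_k=\mu p_ke^{-\omega(s_k)}/(\epsilon s_k)$ give (3.2).*

*Proof.* Monotonicity gives $\omega(s)/s\le\int_s^\infty\omega(x)x^{-2}dx\le\epsilon$. Hence $\mu p_k/\lambda_k\le e^{2\epsilon s_k}$. Since $s_k\le n\sqrt{\mu/L}$ and $\operatorname{arsinh}(e^x)\le1+x$ for $x\ge0$,
$$\mathcal T_1\le2\sqrt{L/\mu}+2\epsilon n\le4\epsilon n .$$
Next, $R^2/(\mu Bp_k)\le n/s_k$, so
$$\frac{R^2}{Bh_k(u)}\le\frac n{e^{-\omega(s_k)}/\epsilon+s_ku}.$$
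Apply Lemma 3 with $\alpha_k=e^{-\omega(s_k)}/\epsilon$, $\beta_k=s_k$ and $Y=1/\epsilon$, and substitute $y=e^{-l}/\epsilon$. This gives
$$\frac{\mathcal T_2}n\le\epsilon+\int_0^\infty\frac{dl}{\min\{s_k:\omega(s_k)\ge l\}}\le\epsilon+\int_0^\infty\!\!\int_0^\infty\frac{\mathbf 1\{\omega(s)\ge l\}}{s^2}\,ds\,dl\le2\epsilon .$$
Thus $\mathcal T\le6\epsilon n\le n/66$, and Theorem 1 applies.

Finally, $x+e^{-x}\ge1$ with $x=\epsilon s_k$ gives $\lambda_k+\mu p_k\ge\mu p_k/(\epsilon s_k)\ge400R^2/N$. Therefore
$$N(\lambda_k+\mu p_k)\ge\max(\mu p_kN,400R^2)\ge\tfrac{400}{401}(R^2+\mu p_kN).\qquad∎$$

### B.3 Constant step size AdaBatch

**Proposition 1.** *Let $m\ge2$ and $f(w)=\frac12(w^{(0)}+\zeta w^{(K)})^2$ on $\mathbb R^{m+1}$, where $K$ is uniform on $\{1,\dots,m\}$ and $\zeta$ is an independent uniform sign. Run $w_t=w_{t-1}-\gamma g_t$ from $w_0=(1,0,\dots,0)$, with $g_t$ the AdaBatch gradient at $w_{t-1}$. For every $\gamma>0$ and every fixed convex combination $\bar w$ of $w_1,\dots,w_n$,*
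$$\mathbb E\Delta(\bar w)\ge e^{-2N/m}/(8n^2m).$$

*Proof.* Here $F(w)=\frac12\|w\|_P^2$, so $\mu=L=1$, $R^2=2$, and the problem is noiseless. If $\gamma\le1/(2n)$, then $\mathbb Ew_t^{(0)}=(1-\gamma)^t\ge1/2$, and the error is at least $1/8$.

Suppose $\gamma>1/(2n)$. With probability $(1-1/m)^{N-1}\ge e^{-2N/m}$, the index $K$ of the first sample never occurs again. That coordinate then equals $-\gamma\zeta$ in all of $w_1,\dots,w_n$, so $\Delta(\bar w)\ge\gamma^2/(2m)$. ∎

## C Proof of the lower bounds

In this section $w_0=0$, $\mathcal D$ is the whole space, and $4\mu\le L\le R^2$. To *replicate* a coordinate is to replace it by several coordinates with the same $p_k$ and $\lambda_k$. This does not change $\mathcal T(\lambda)$.

**Theorem 2.** *Let $n,B\ge1$ and $0<\lambda_k\le Lp_k/256$ for all $k$.*

*(a) Replicate each coordinate a sufficiently large number of times, depending on $n,B,p,\lambda,\mu,L,R$. If a one-pass method satisfies $\mathbb E\Delta(\hat w)\le\frac12\sum_k\lambda_k\eta_k^2$ on all noiseless problems with these frequencies that obey Assumption 1, then $n\ge c\,\mathcal T(\lambda)$.*

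*(b) Fix $\sigma_k>0$. If a one-pass method satisfies $\mathbb E\Delta(\hat w)\le\frac12\sum_k\lambda_k\eta_k^2+V$ on all problems with frequencies $p$ and noise levels $\sigma$ that obey Assumption 1, then*
$$V\ge\frac1{265}\sum_k\frac{\sigma_k^2}{N(\lambda_k+\mu p_k)} .$$

For (a), we prove $\mathcal T_2\le Cn$ in C.2 and $\mathcal T_1\le Cn$ in C.3. Part (b) is proved in C.4. Throughout, we set
$$\mu_k=\max(\mu p_k,64\lambda_k)\le Lp_k/4 .$$
We fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. For $\varepsilon>0$, let $\psi_\varepsilon$ be an even $C^2$ function that vanishes on $[-2\varepsilon,2\varepsilon]$, with $0\le\psi_\varepsilon''\le1$ everywhere and $\psi_\varepsilon''=1$ outside $[-3\varepsilon,3\varepsilon]$. Then $|\psi_\varepsilon'(x)-x|\le3\varepsilon$.

### C.1 Hidden chains

Take $m$ disjoint blocks of $D$ coordinates, and write $w_{[i]}$ for block $i$ of $w$. An instance is indexed by unit vectors $v_1,\dots,v_m\in\mathbb R^D$, called keys. Given the keys, a sample $f$ is determined by a uniform variable $U\in[0,1]$ and has support $\{k:U\le p_k\}$. Each coordinate outside the blocks contributes $\frac\mu2\mathbf 1\{U\le p_k\}(w^{(k)})^2$ to $f$. We omit these terms below.

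For parameters $\Omega\ge2$ and $\varepsilon>0$, say that $w$ *detects* $v_i$ if $\|w_{[i]}\|\le\Omega$ and $|v_i^\top w_{[i]}|\ge\varepsilon$. If $0<\rho<1$ and $\varepsilon\le\rho^m/2$, then
$$w\text{ does not detect }v_i\quad\Longrightarrow\quad\|w_{[i]}-\rho^iv_i\|>\rho^i/2 .\tag{C.1}$$

The family is a *chain with probabilities* $\pi_1,\dots,\pi_m$ if, for each $0\le i<m$, there is a function $f^{[i]}$ such that:

- $f^{[i]}$ is determined by $U,v_1,\dots,v_{i+1}$, and does not depend on $v_{i+1}$ when $U>\pi_{i+1}$;
- $f=f^{[i]}$ near every point that detects none of $v_{i+1},\dots,v_m$.

Define the progress by $I_0=0$. Set $I_t=I_{t-1}+1$ if $I_{t-1}<m$ and some sample of batch $t$ has $U\le\pi_{I_{t-1}+1}$. Otherwise set $I_t=I_{t-1}$.

**Lemma 4.** *Draw the keys of a chain independently and uniformly on the sphere. With probability at least $1-(N+1)m\Omega^2/(D\varepsilon^2)$, the output of a one-pass method detects no $v_i$ with $i>I_n$.*

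*Proof.* Condition on the variables $U$ and on the private randomness, so that every $I_t$ is fixed. Consider a modified run in which batch $t$ is answered with $f^{[I_{t-1}]}$, where $f^{[m]}=f$. By induction, its first $t$ batches of answers depend only on $v_1,\dots,v_{I_t}$.

Its next queries, or its output when $t=n$, are therefore independent of each $v_i$ with $i>I_t$. By Chebyshev's inequality, such a point detects such a key with probability at most $\Omega^2/(D\varepsilon^2)$. There are at most $(N+1)m$ pairs of a point and a key. If none gives a detection, the modified run and the true run coincide. ∎

We always take $D$ large enough for this probability to be at least $3/4$.

### C.2 The sampling term

**Choice of the blocks.** For a unit vector $v$, the Hessian of $z\mapsto v^\top z\,\chi(\|z\|)$ has norm at most a constant $K_0\ge2$ that does not depend on the dimension. Let
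$$\rho=1/(4K_0),\qquad \mu_{\min}=\min_k\mu_k,\qquad Y=\mu_{\min}/64 .$$
Let $k(j)$ minimize $\mu_k$ among the indices with $\lambda_k\le Y(\rho^2/2)^j$. Such indices exist exactly for $j=0,\dots,m-1$, for some $m\ge1$. The sequence $\mu_{k(j)}$ is nondecreasing, and it starts at $\mu_{\min}$ because $\lambda_k\le\mu_k/64$.

For $u\le1$ we have $h_k(u)\ge\max(\lambda_k,\mu_ku/64)$. Apply Lemma 3 and split its integral at the points $Y(\rho^2/2)^j$. This gives
$$\mathcal T_2\le\frac{CR^2}B\sum_{j=0}^{m-1}\frac1{\mu_{k(j)}} .\tag{C.2}$$
Let block $i$ consist of $D$ copies of coordinate $k(m-i)$, and set $\pi_i=4\mu_{k(m-i)}/R^2$. Then $\pi_i$ is nonincreasing and $\pi_i\le p_{k(m-i)}$.

**The instance.** Put $\zeta_1(w)=w_{[1]}$ and, for $i\ge2$, $\zeta_i(w)=\rho^{1-i}\big(w_{[i-1]}-\rho^{i-1}v_{i-1},\,w_{[i]}\big)$. Define
$$\varphi_i(w)=\rho^i\,v_i^\top w_{[i]}\;\chi(\|\zeta_i(w)\|),$$
$$f(w)=\frac{R^2}2\sum_{i=1}^m\mathbf 1\{U\le\pi_i\}\Big(\tfrac12\|w_{[i]}\|^2-\varphi_i(w)\Big)+\mu\sum_{k\text{ in a block}}\mathbf 1\{U\le p_k\}\,\psi_1(w^{(k)}).$$
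The second sum ensures that the support is exactly $\{k:U\le p_k\}$.

By scaling, $\|\varphi_i''\|\le\rho K_0=1/4$, and $\varphi_i$ involves only blocks $i-1$ and $i$. The indices with $U\le\pi_i$ form an initial segment. So the Hessian of the first part of $f$ lies between $R^2/4$ and $3R^2/4$ times the projector on these blocks. Hence $0\preceq f''\preceq R^2\,\mathrm{Id}$. Taking expectations gives, on the blocks,
$$\mu P\preceq\mathrm{Diag}(\mu_k)\preceq F''\preceq\mathrm{Diag}(3\mu_k+\mu p_k)\preceq LP .$$

At the point with blocks $\rho^iv_i$ we have $\|\zeta_i\|=\rho<1/4$, so every term of $f$ has zero gradient there. This point is $w_*$, and the problem is noiseless.

Take $\Omega=2$ and $\varepsilon=\rho^m/2$. By (C.1), $\varphi_{i+1}$ vanishes near any point that does not detect $v_i$. We thus have a chain, with $f^{[i]}$ obtained by deleting $\varphi_{i+2},\dots,\varphi_m$.

**Time to reach the last key.** The time $X$ needed for the progress to reach $m$ is a sum of independent geometric variables $X_i$, with success probabilities at most $B\pi_i$. Hence $\mathbb Ee^{-X_i/n}\le(1+1/(N\pi_i))^{-1}$, and
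$$\mathbb P\{I_n=m\}\le e\,\mathbb Ee^{-X/n}\le\frac e{1+\sum_i1/(N\pi_i)} .$$
Suppose $\sum_i1/\pi_i\ge10N$. Then this probability is below $1/4$. By Lemma 4, $\hat w$ fails to detect $v_m$ with probability at least $1/2$. By (C.1) and the lower bound on $F''$, the error averaged over the keys is at least $\mu_{\min}\rho^{2m}/16$.

However, the assumed guarantee bounds this error by
$$\frac12\sum_{j=0}^{m-1}\lambda_{k(j)}\rho^{2(m-j)}\le Y\rho^{2m}=\frac{\mu_{\min}\rho^{2m}}{64}.$$
This is a contradiction. So $\sum_i1/\pi_i<10N$, and (C.2) gives $\mathcal T_2\le Cn$.

### C.3 The acceleration term

**The instance.** Choose $k$ with $\lambda_k/p_k=\nu$, and put $\mu'=\mu_k/p_k=\max(\mu,64\nu)\le L/4$. Let $\beta=L/16$, and let $\rho\in(0,1)$ solve $\beta(1-\rho)^2=2\mu'\rho$.

Take $m=2n$ blocks of copies of coordinate $k$, and write $x$ for the restriction of $w$ to them. With $y_0=1$ and $y_i=v_i^\top w_{[i]}$, define
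$$\Psi(x)=\sum_{i=1}^m\psi_\varepsilon(y_{i-1}-y_i)+(1-\rho)\psi_\varepsilon(y_m),\qquad \bar f(x)=\mu'\|x\|^2+\beta\,\chi\Big(\frac{\log\|x\|}\ell\Big)\Psi(x),$$
and $f=\mathbf 1\{U\le p_k\}\bar f$. The cutoff equals $1$ near $x=0$, and $\ell\ge1$ is chosen next.

We have $0\preceq\Psi''\preceq4\,\mathrm{Id}$. For $\|x\|\ge1$ we also have $|\Psi|\le C\|x\|^2$ and $\|\Psi'\|\le C\|x\|$. The gradient and Hessian of the cutoff are bounded by $C/(\ell\|x\|)$ and $C/(\ell\|x\|^2)$, so their contribution to $\bar f''$ has norm at most $C\beta/\ell$.

Choose $\ell$ so large that this is at most $\mu'$ and that $e^{\ell/4}>2\sqrt m$. Then
$$\mu'\,\mathrm{Id}\preceq\bar f''\preceq(3\mu'+4\beta)\,\mathrm{Id}\preceq L\,\mathrm{Id}.$$
The problem obeys Assumption 1 and is noiseless.

Take $\Omega=e^{\ell/2}$, and suppose that $w$ detects none of $v_{i+1},\dots,v_m$. If $\|x\|>\Omega$, the cutoff vanishes near $x$. Otherwise $|y_j|<\varepsilon$ for all $j>i$, and only the first $i+1$ terms of $\Psi$ can be nonzero near $x$. We thus have a chain with all $\pi_i=1$, and $I_n=n$.

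**The minimizer.** Let $x^\circ$ have blocks $\rho^iv_i$. If $\psi_\varepsilon(y)$ were $y^2/2$, the equation for $\rho$ would give $\bar f'(x^\circ)=0$. Hence $\|\bar f'(x^\circ)\|\le6\beta\varepsilon\sqrt m$. By strong convexity, we can choose $\varepsilon\le\rho^m/2$, independently of $D$ and of the keys, so that the minimizer $x_*$ satisfies
$$\|x_*-x^\circ\|\le\rho^n\|x^\circ\|/20 .$$
By rotation invariance within the blocks, $\|x_*\|$ does not depend on the keys.

**The error.** By Lemma 4 and (C.1), with probability at least $1/2$,
$$\|\hat x-x^\circ\|^2\ge\frac14\sum_{i=n+1}^{2n}\rho^{2i}\ge\frac18\rho^{2n}\|x^\circ\|^2,$$
and then $\|\hat x-x_*\|\ge\rho^n\|x_*\|/4$. The average error is thus at least $\mu_k\rho^{2n}\|x_*\|^2/64$. The assumed guarantee is $\lambda_k\|x_*\|^2/2$, so $\rho^{2n}\le32\nu/\mu'$.

Now $\log(1/\rho)\le(1-\rho)/\sqrt\rho=\sqrt{32\mu'/L}$ and $\mu'/\nu\ge64$. Therefore
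$$n\ge c\sqrt{L/\mu'}\,\log(\mu'/\nu).$$
Finally $\nu+\mu u\ge(\nu+\mu'u)/65$ on $[0,1]$, so (2.1) gives
$$\mathcal T_1\le2\sqrt{65L/\mu'}\,\operatorname{arsinh}\sqrt{\mu'/\nu}\le Cn .$$
This completes the proof of (a).

### C.4 The variance term

Let $U$ be uniform on $[0,1]$, and let $Z_k\sim\mathcal N(w_*^{(k)},p_k\sigma_k^2/\mu_k^2)$, all independent. Take
$$f(w)=\sum_k\mathbf 1\{U\le p_k\}\frac{\mu_k}{2p_k}(w^{(k)}-Z_k)^2 .$$
This problem obeys Assumption 1, has noise levels $\sigma_k$, and has $F''=\mathrm{Diag}(\mu_k)$.

Draw the $w_*^{(k)}$ independently from $\mathcal N(0,\sigma_k^2/(N\mu_k^2))$, and reveal the $N$ sampled functions entirely. If $N_k$ of them involve coordinate $k$, its posterior variance is
$$\frac{p_k\sigma_k^2}{\mu_k^2(Np_k+N_k)} .$$
Since $\mathbb EN_k=Np_k$, Jensen's inequality shows that the average error is at least $\sum_k\sigma_k^2/(4N\mu_k)$. The average of $\frac12\sum_k\lambda_k\eta_k^2$ is at most $\sum_k\sigma_k^2/(128N\mu_k)$. Thus
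$$V\ge\frac{31}{128}\sum_k\frac{\sigma_k^2}{N\mu_k},$$
and $\mu_k\le64(\lambda_k+\mu p_k)$ proves (b). ∎

### C.5 The integral criterion

**Corollary 2.** *Fix $B$, $4\mu\le L\le R^2$ and a nondecreasing $\omega:(0,\infty)\to[0,\infty)$. Then (4.1) holds if and only if there is $K<\infty$ with the following property. For all $d$, $p$ and $n\ge400\sqrt{L/\mu}$, some one-pass method satisfies*
$$\mathbb E\Delta(\hat w)\le K\sum_k\mu p_k\eta_k^2\,e^{-\omega(s_k)}/s_k$$
*on all noiseless problems with frequencies $p$ that obey Assumption 1.*

*Proof.* If (4.1) holds, apply Corollary 1 to $\omega\mathbf 1_{[s',\infty)}$ with $s'$ large. This gives $K=200e^{\omega(s')}$.

Conversely, suppose that $K$ exists. Choose $i_0\ge0$ with $2^{i_0}\ge128K$, any $I>i_0$, and $n\ge400\cdot2^IR^2/\mu$. For $i_0\le i\le I$ there is a frequency $p_i\le1$ with $s_i=2^i$, and it satisfies $R^2/(\mu Bp_i)\ge n2^{-i-1}$.

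Put $\omega_i=\omega(2^i)$ and $u_i=2K2^{-i}e^{-\omega_i}\le1/64$. After replication, Theorem 2(a) applies to $\lambda_i=\mu p_iu_i$ and gives $\mathcal T_2\le Cn$.

For $u\in[u_i,u_{i-1}]$ we have $R^2/(Bh_i(u))\ge n2^{-i-2}/u$. Integrating over these intervals gives
$$\mathcal T_2\ge\frac n4\sum_{i=i_0+1}^I2^{-i}(\omega_i-\omega_{i-1}).$$
The sum is therefore bounded independently of $I$. Exchanging the order of summation gives $\sum_{i\ge i_0}2^{-i}\omega_i<\infty$, which is equivalent to (4.1) by monotonicity. ∎

## D Proof of convergence with unknown frequencies

**Theorem 3.** *Under Assumption 1, for all integers $r,n,B\ge1$, the method of Section 5 satisfies (5.1).*

*Proof.* The quadratic $Q_{t,k}$ has leading coefficient
$$H_{t,k}=\lambda_{t,k}+S_{t,k}\ge\max(2R^2a_t,S_{t,k}),$$
which is known before batch $t$ is drawn. Since $\lambda_{t,k}$ is nondecreasing and $y_t$ minimizes $Q_t$ over $\mathcal D$, every $w\in\mathcal D$ satisfies
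$$\begin{aligned}Q_{t+1}(w)&\ge Q_t(y_t)+\sum_k\frac{p_k}{q_k}\Big[H_{t,k}(w^{(k)}-y_t^{(k)})^2+2a_tg_t^{(k)}(w^{(k)}-y_t^{(k)})\Big]\\&\ge Q_t(y_t)-a_t^2\sum_k\frac{p_k}{q_k}\frac{(g_t^{(k)})^2}{H_{t,k}} .\end{aligned}$$
Sum over $t$, using $Q_1(y_1)=0$ and Lemmas 1 and 2. This gives
$$\mathbb EQ_{n+1}(w_*)\ge-\sum_{t\le n}\mathbb E\Big[a_tG(y_t)+2a_t^2\sum_k\frac{b_k\sigma_k^2}{H_{t,k}}\Big].$$
On the other hand, the definition of $Q_{n+1}$ and $\mathbb EJ_{t,k}=q_k$ give
$$\mathbb EQ_{n+1}(w_*)=\sum_k\frac{p_k}{q_k}\eta_k^2\,\mathbb E\lambda_{n+1,k}+\sum_{t\le n}a_t\,\mathbb E\Big[-2G(y_t)+\frac\mu2\|y_t-w_*\|_P^2\Big].$$
Combining these with Lemma 1, we obtain
$$\sum_{t\le n}a_t\mathbb E\Delta(y_t)\le\sum_k\Big[\frac{p_k}{q_k}\eta_k^2\,\mathbb E\lambda_{n+1,k}+2b_k\sigma_k^2\sum_{t\le n}a_t^2\,\mathbb E\frac1{H_{t,k}}\Big].\tag{D.1}$$
We divide by $\sum_ta_t\ge n^{r+1}/(r+1)$ and apply Jensen's inequality on the left.

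It remains to bound the two terms on the right for a fixed $k$, which we drop from the notation. The count $Z_t=\sum_{t/2\le i<t}J_i$ is binomial with parameters $\lfloor t/2\rfloor$ and $q$, and $S_t\ge\mu2^{-r-1}a_tZ_t$.

**Variance.** Since $R^2\ge\mu$, we have $H_t\ge c_r\mu a_t(1+Z_t)$. Also $\mathbb E[1/(1+Z_t)]\le2/(qt)$. Hence
$$\sum_{t\le n}a_t^2\,\mathbb E[1/H_t]\le C_rn^r/(\mu q).$$
With $b\le2q/(Bp)$, the normalized variance term is at most $C_r\sigma^2/(\mu pN)$. With $b\le1$ and $H_t\ge2R^2a_t$, it is also at most $\sigma^2/R^2$. Together these give the variance term of (5.1).

**Bias.** Put $\lambda_0=a_0=0$. The sequence $\lambda_t$ increases at time $t$ only if $S_t<2R^2a_t$. Since $S_t$ is nondecreasing, the increase is at most $2R^2(a_t-a_{t-1})\le2rR^2t^{r-1}$.

The event $S_t<2R^2a_t$ implies $Z_t<\kappa$, where $\kappa=2^{r+2}R^2/\mu$. Its probability is at most
$$e\,\mathbb Ee^{-Z_t/\kappa}\le\exp\Big(1-\frac{\lfloor t/2\rfloor q}{2\kappa}\Big)\le\exp\Big(2-\frac{tq}{4\kappa}\Big).$$
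Therefore
$$\mathbb E\lambda_{n+1}\le2e^2rR^2\sum_{t\le n+1}t^{r-1}e^{-tq/(4\kappa)}\le C_rR^2\min\Big(n,\frac{R^2}{\mu q}\Big)^r .$$
Substituting this in (D.1) gives the bias term of (5.1). ∎

## References

[1] A. Défossez and F. Bach. AdaBatch: Efficient gradient aggregation rules for sequential and parallel stochastic gradient methods. arXiv:1711.01761, 2017.

[2] S. Ilandarideva, A. Juditsky, G. Lan and T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497, 2023.

[3] B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. arXiv:2106.02720, 2021.

[4] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework. *SIAM Journal on Optimization*, 2012.

[5] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

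[6] J. Duchi, M. I. Jordan and B. McMahan. Estimation, optimization, and parallelism when data is sparse. *Advances in Neural Information Processing Systems*, 2013.

[7] Y. Li, D. Choudhary, X. Wei, B. Yuan, B. Bhushanam, T. Zhao and G. Lan. Frequency-aware SGD for efficient embedding learning with provable benefits. arXiv:2110.04844, 2021.

[8] N. Colomban, F. Bach and F. Schaipp. Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518, 2026.

[9] F. Bornemann and P. Deuflhard. The cascadic multigrid method for elliptic problems. *Numerische Mathematik*, 1996.

[10] T. Zhang and N. Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *Annals of Statistics*, 2022.

[11] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 2016.

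[12] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[13] A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 1934.

[14] H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research*, 2017.
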